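\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LIN}{\mathrm{LIN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Linear Regression Is Nearly Minimax\\ under Arbitrary Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive linear regression predicts from incomplete data by letting the regression coefficients depend on which features are missing. It was proposed as a method that needs no knowledge of the missingness mechanism, but its optimality is known only under assumptions on that mechanism. In this paper, we remove these assumptions. For every Gaussian distribution of $d$ features and a target, and every vector of missing rates, one adaptive linear model has a worst-case risk, over all mechanisms with these rates, within a factor $d^{o(1)}$ of that of the best measurable predictor. The covariance is arbitrary, and the mechanism may depend on the hidden values. The factor cannot be made constant. In contrast, conditional-mean imputation followed by the best linear regression can lose a factor of order $d/\log d$, and low-order adaptive models can lose an unbounded factor. The proof converts any mechanism that defeats linear models into one that defeats all models. It rests on a decomposition of subgaussian vectors into short martingales whose smoothed increments satisfy a Poincar\'e inequality.
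\end{abstract}

\section{Introduction}

A model deployed on incomplete records sees which entries are absent, but not why. The frequency with which each feature goes missing can be measured. The dependence between missingness and the hidden values cannot, and it may change after training. A reliable predictor should therefore do well under every mechanism that is compatible with the observed amount of missing data.

\citet{bdp} approach this problem through two-stage adaptive optimization: the missingness pattern is revealed first, and a linear model is then chosen for the available features. They build a hierarchy running from static to fully adaptive coefficients, the latter being the pattern-specific models of \citet{stp}. In their experiments, adaptive linear models are competitive with non-linear ones even when data is far from missing at random. Their theory, however, assumes that the best predictor is linear on each pattern. This holds for Gaussian data under ignorable mechanisms and in Gaussian pattern-mixture models \citep{lemorvan}, where the statistical cost of learning it is understood \citep{ayme}. It fails under censoring and under most other informative mechanisms. How much is lost by restricting attention to adaptive linear models when nothing is known about the mechanism?

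Questions of this kind are central to adaptive optimization, where linear decision rules \citep{bental} can be suboptimal by a polynomial factor \citep{bg}. For missing features, \citet{gr} train static linear models against worst-case deletion, \citet{sa} train adaptive ones, and \citet{zbl} study shifts in missing rates. These works do not bound the loss relative to unrestricted predictors under arbitrary mechanisms. Another stream studies parameter \emph{estimation} under adversarially missing entries \citep{liu,ddklp} or partly adversarial ones \citep{vphk,ckk}. The closest is \citet{ddklp}, who find the optimal estimation error for regression with isotropic Gaussian features. For prediction with a general covariance, the only comparison we know of comes from a union bound. It loses the logarithm of the number of patterns, which can be of order $d$.

This paper shows that the loss is subpolynomial, for every Gaussian distribution.

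We first formulate the worst-case problem and state the main theorem (Section~\ref{sec:main}). Under constraints on missing rates, fully adaptive linear regression is minimax up to a factor $\exp(O(\sqrt{\log d\log\log d}))$. Under a budget of $k$ missing entries per record, it is within $O_\epsilon((k\log d)^\epsilon)$ of the best predictor facing a budget of $O_\epsilon(k)$. In both cases, the comparison holds against a single mechanism, which the competing predictor may know.

We then show that $O(d)$ complete records suffice to learn such a model, and extend the guarantee to smoothed subgaussian data (Section~\ref{sec:ext}). Finally, three examples (Section~\ref{sec:examples}) show that the factor must grow with $d$, and that the theorem fails both for conditional-mean imputation and for the lower levels of the hierarchy.

\section{Worst-Case Prediction with Missing Values}\label{sec:main}

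Section~\ref{ssec:setup} defines the problem and Section~\ref{ssec:result} states the main result. Section~\ref{ssec:transfer} derives it from a comparison between individual mechanisms, which is proved in Appendix~\ref{app:main}.

\subsection{Model setup}\label{ssec:setup}

Let $X\in\R^d$ be the features, $Y\in\R$ the target, and $M\in\{0,1\}^d$ the pattern, with $M_j=1$ when $X_j$ is missing. We call a joint law $P$ of $(X,Y,M)$ a \emph{scenario}. A \emph{predictor} is a measurable function $f(x,m)$ that depends on $x$ only through the coordinates with $m_j=0$. Its risk is $R(f,P)=\E_P(Y-f(X,M))^2$. It is \emph{adaptive linear} if
\[
f(x,m)=\sum_{j=1}^d w_j(m)(1-m_j)x_j
\]
for some functions $w_j$, and of \emph{order $t$} if these are polynomials of degree at most $t$. We write $L(P)$ for the smallest risk of an adaptive linear predictor, and $B(P)$ for the smallest risk of any predictor, i.e., the Bayes risk.

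No bound on $L(P)/B(P)$ holds scenario by scenario. For instance, let $X_1,X_2$ be independent standard Gaussians, let $Y=X_1$, and hide $X_1$ when $|X_1-\cos X_2|\le\delta$. The ratio diverges as $\delta\to0$, but only a predictor that relies on this particular mechanism can benefit. We therefore compare worst cases.

Fix a positive semidefinite matrix $\Sigma$ of size $d+1$, possibly singular, and a nonempty closed convex set $\Pi$ of laws on $\{0,1\}^d$. Let $\mathcal G(\Sigma,\Pi)$ be the set of scenarios in which $(X,Y)\sim\mathcal N(0,\Sigma)$ and the law of $M$ belongs to $\Pi$. The dependence between $M$ and $(X,Y)$ is unrestricted. Let $\mathcal S(\Sigma,\Pi)\supseteq\mathcal G(\Sigma,\Pi)$ be defined in the same way, with Gaussianity relaxed to
\begin{equation}\label{eq:subg}
\E\exp\ip{\theta}{(X,Y)}\le\exp(\theta^\top\Sigma\theta/2)\qquad\text{for all }\theta\in\R^{d+1}.
\end{equation}
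We compare
\[
\OPT(\Pi)=\inf_{f}\ \sup_{P\in\mathcal G(\Sigma,\Pi)}R(f,P)
\qquad\text{and}\qquad
\LIN(\Pi)=\inf_{f\text{ adaptive linear}}\ \sup_{P\in\mathcal S(\Sigma,\Pi)}R(f,P).
\]
The second problem has fewer predictors and more scenarios, so $\OPT(\Pi)\le\LIN(\Pi)$. Both sets of scenarios are invariant under $(X,Y)\mapsto-(X,Y)$, so intercepts would not lower a worst-case risk. We consider two uncertainty sets.

\paragraph{Missing rates.} For $p\in[0,1]^d$, the set $\Pi_p^{\rm rate}$ imposes $P(M_j=1)\le p_j$ for all $j$.

\paragraph{Missing budget.} For an integer $k\ge1$, the set $\Pi_k^{\rm bud}$ imposes $\sum_jM_j\le k$ almost surely.

\subsection{Near-optimality of adaptive linear regression}\label{ssec:result}

For an integer $\ell\ge1$, set $q_\ell=(4\ell)^\ell$ and $C_\ell=800\,(20\ell)^{6\ell}$.

\begin{theorem}\label{thm:main}
For every $d$, $\Sigma$, $p$, $k$ and $\ell$,
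\begin{align}
\LIN(\Pi^{\rm rate}_p)&\le q_\ell\, C_\ell\,(d+1)^{2/\ell}\ \OPT(\Pi^{\rm rate}_p),\label{eq:rate}\\
\LIN(\Pi^{\rm bud}_k)&\le C_\ell\,\bigl(1+k\log(d+1)\bigr)^{2/\ell}\ \OPT(\Pi^{\rm bud}_{q_\ell k}).\label{eq:bud}
\end{align}
On each right-hand side, $\OPT(\Pi)$ can be replaced by $B(Q)$ for a single scenario $Q\in\mathcal G(\Sigma,\Pi)$. In particular, taking $\ell=\lceil\sqrt{\log d/\log\log d}\,\rceil$ for $d\ge 16$ gives, with a universal constant $C$,
\[
\OPT(\Pi^{\rm rate}_p)\le\LIN(\Pi^{\rm rate}_p)\le e^{C\sqrt{\log d\,\log\log d}}\ \OPT(\Pi^{\rm rate}_p).
\]
\end{theorem}

The factor does not depend on the condition number, the noise level or the rates. In \eqref{eq:rate}, both sides face the same rates. Thus, up to $d^{o(1)}$, the accuracy attainable without assumptions on the mechanism is the value of a convex problem in the coefficients $w_j(m)$. Neither a richer model class nor the knowledge that the data is exactly Gaussian improves on it by a power of $d$.

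For comparison, the union bound mentioned in the introduction applies to the Gaussian conditional mean of $Y$ given the observed features. On each fixed pattern within the budget, its error is Gaussian with variance at most $\OPT(\Pi_k^{\rm bud})$. Its worst-case risk is therefore $O(k\log (d+1))\,\OPT(\Pi_k^{\rm bud})$. Theorem~\ref{thm:main} does not come from a sharper analysis of this predictor, which can indeed lose a polynomial factor (Table~\ref{tab:summary}).

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
Class of predictors & Lower bound & Upper bound\\
\midrule
Adaptive linear, order $t<\lfloor d/2\rfloor$ & $\infty$ & \\
Conditional-mean imputation, then linear regression & $\Omega(d/\log d)$ & \\
Fully adaptive linear & $\Omega\bigl(\sqrt{\log d/\log\log d}\bigr)$ & $d^{o(1)}$\\
\bottomrule
\end{tabular}
\caption{Largest ratio, over $\Sigma$ and $p$, between the best worst-case risk in a class and $\OPT(\Pi_p^{\rm rate})$, from Theorem~\ref{thm:main} and Proposition~\ref{prop:examples}.}
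\label{tab:summary}
\end{table}

\subsection{From hard mechanisms for linear models to hard mechanisms for all models}\label{ssec:transfer}

The first step is a duality statement, in the spirit of the optimality of affine estimators over convex classes \citep{donoho}.

\begin{proposition}\label{prop:dual}
The infimum defining $\LIN(\Pi)$ is attained, and
\[
\LIN(\Pi)=\max_{P\in\mathcal S(\Sigma,\Pi)}L(P)=\max_{P\in\mathcal S(\Sigma,\Pi)}B(P).
\]
\end{proposition}

Adaptive linear regression is thus exactly minimax over the subgaussian class. The least favorable distribution in the proof is artificial, however: it is discrete, and every observed feature equals zero. The substance of Theorem~\ref{thm:main} is that almost the same damage can be done to the Gaussian distribution itself, by choosing the mechanism alone.

\begin{theorem}\label{thm:transfer}
Let $P$ satisfy \eqref{eq:subg}, and suppose that $M$ takes values in a set $\mathcal M$ of at most $N$ patterns. Let $H=1+\log N$, $\ell\ge1$ and $\eta\in(0,1]$. There is a scenario $Q$ with $(X,Y)\sim\mathcal N(0,\Sigma)$ such that
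\begin{enumerate}
\item[(i)] the set of missing features is empty or is a union of at most $q_\ell$ patterns of $\mathcal M$;
\item[(ii)] $Q(M_j=1)\le\eta\, q_\ell\,P(M_j=1)$ for all $j$;
\item[(iii)] $B(Q)\ge\eta\,L(P)/(C_\ell H^{2/\ell})$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:transfer} to a maximizer of $L(P)$ in Proposition~\ref{prop:dual}. For \eqref{eq:rate}, take $N=2^d$ and $\eta=1/q_\ell$. For \eqref{eq:bud}, take $N=(d+1)^k$ and $\eta=1$. Finally, $B(Q)\le\OPT(\Pi)$ whenever $Q\in\mathcal G(\Sigma,\Pi)$.
\end{proof}

To prove Theorem~\ref{thm:transfer}, we look for two records that both appear Gaussian, have different targets, and agree outside a few patterns. Hiding the coordinates where they differ defeats every predictor, as in the coupling arguments of \citet{liu} and \citet{ddklp}. The failure of linear models supplies a subgaussian random direction $V$ that changes the target and no observed feature. We would like to write $V$ as a difference of two Gaussian vectors. After rescaling, a centered subgaussian vector is a sum of \emph{three} Gaussian vectors, by the solution of Talagrand's convexity problem \citep{song,hst}, but two do not suffice \citep{talagrand,hst}. We obtain an approximate representation with two Gaussians by using a signed combination of a few dependent copies of $V$.

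The construction has three steps. First, an extremal argument splits the law of $V$ into components that satisfy a Poincar\'e inequality after smoothing, and whose means are much shorter than $V$. Second, within such a component, a cumulant expansion shows that a few copies of $V$ can imitate a deterministic shift by the mean. Third, the means are again subgaussian, so we can repeat the argument on them. After $\ell$ rounds, the remaining shift is short enough to hide directly.

Several tools are borrowed. The link between concave envelopes of entropy differences and maximal correlation is from \citet{agkn}; see \citet{eldan} for other low-entropy decompositions of measures. The expansion uses the Stein kernels of \citet{cfp}, iterated as in \citet{fathi}. Moment matching is a standard device for lower bounds \citep{lns}.

\section{Extensions}\label{sec:ext}

\subsection{A finite-sample guarantee}

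A fully adaptive model has exponentially many coefficients. Yet the minimax model depends on the distribution only through $\Sigma$, and a rough estimate of $\Sigma$ is enough.

\begin{corollary}
Let $\hat\Sigma$ be the second-moment matrix of $n\ge C(d+\log(1/\delta))$ independent complete records from $\mathcal N(0,\Sigma)$, where $C$ is a universal constant. Let $\hat f$ solve the problem defining $\LIN(\Pi)$ with $\hat\Sigma$ in place of $\Sigma$. With probability at least $1-\delta$, we have $R(\hat f,P)\le4\,\LIN(\Pi)$ for all $P\in\mathcal S(\Sigma,\Pi)$.
\end{corollary}

\begin{proof}
With probability at least $1-\delta$, $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ \citep[theorem 4.6.1]{vershynin}. For adaptive linear $f$, the quantity $\Psi(f,\Sigma)=\sup_{P\in\mathcal S(\Sigma,\Pi)}R(f,P)$ is nondecreasing in $\Sigma$ and satisfies $\Psi(f,2\Sigma)=2\Psi(f,\Sigma)$. If $f^\star$ attains $\LIN(\Pi)$, then
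$\Psi(\hat f,\Sigma)\le2\Psi(\hat f,\hat\Sigma)\le2\Psi(f^\star,\hat\Sigma)\le4\Psi(f^\star,\Sigma)$.
\end{proof}

\subsection{Other distributions and mechanisms}

\paragraph{Smoothed subgaussian data.} Suppose that $(X,Y)=U+\epsilon U'$ satisfies \eqref{eq:subg}, where $U'\sim\mathcal N(0,\Sigma)$ is independent of $U$. Theorem~\ref{thm:main} remains true when $\OPT$ is computed for this distribution, with an additional factor $\epsilon^{-2}$. Indeed, we can generate $M$ from $U'$ according to $Q$. Even a predictor that is given $U$ then has risk at least $\epsilon^2B(Q)$.

\paragraph{Mechanisms that ignore the target.} Suppose that $Y=\beta^\top X+\varepsilon$, with $\varepsilon$ centered and independent of $(X,M)$. Every risk is $\Var(\varepsilon)$ plus the risk for the target $\beta^\top X$. Since $\Sigma$ may be singular, Theorem~\ref{thm:main} applies to $(X,\beta^\top X)$. It then compares \emph{excess} risks, and the mechanism of $Q$ depends on $X$ only.

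\section{Three Separating Examples}\label{sec:examples}

We now justify the lower bounds in Table~\ref{tab:summary}. In this section, all features have the same rate $p$, we abbreviate $\Pi=\Pi_p^{\rm rate}$, and $\overline R(f)=\sup_{P\in\mathcal G(\Sigma,\Pi)}R(f,P)$. Proofs are in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
There is a universal $c>0$ such that the following hold for all large $d$.
\begin{enumerate}
\item[(a)] For $p=d^{-1/4}$ and some $\Sigma$, every adaptive linear $f$ satisfies
\[\overline R(f)\ge c\sqrt{\log d/\log\log d}\ \OPT(\Pi).\]
\item[(b)] For $p=1/d$ and some $\Sigma$, $\LIN(\Pi)=O(\log d/d)$. Yet $\overline R(f)\ge c$ for every $f$ that imputes by the Gaussian conditional mean and then applies a fixed linear model.
\item[(c)] For every $p\in(0,1/4]$, there is a $\Sigma$ with $\Var(Y)=1$ and $\LIN(\Pi)=O(p\log(1/p))$, such that $\overline R(f)\ge0.99$ for every adaptive linear $f$ of order less than $\lfloor d/2\rfloor$.
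\end{enumerate}
\end{proposition}

Part (a) reflects the advantage of a median over a mean. In part (b), imputation amplifies many small selection biases, and retraining the downstream linear model cannot undo this. This supports the view of \citet{bdp} that the treatment of missing entries should be optimized together with the regression. Part (c) shows that the minimax coefficients may depend on the pattern in a highly non-linear way, even though the dependence on the features can be kept linear.

\section{Conclusion}

Adaptive linear regression can be justified without a model of the missingness mechanism. For every Gaussian distribution and every vector of missing rates, it attains the best possible worst-case risk up to a subpolynomial factor.

The guarantee is asymptotic in nature, as our constants are far too large to be informative in small dimensions. It is also not an algorithm: we do not know whether a nearly minimax model can be computed in polynomial time. Two further questions remain open. The first is whether the factor $d^{o(1)}$ can be reduced to a power of $\log d$, which Proposition~\ref{prop:examples}(a) would allow. The second is whether the inflation of the budget in \eqref{eq:bud} can be removed.

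\appendix

\section{Proofs of Proposition~\ref{prop:dual} and Theorem~\ref{thm:transfer}}\label{app:main}

Assume $\Sigma\ne0$, and write $\Sigma=AA^\top$, where $A$ has full column rank $r$ and rows $\phi_1,\dots,\phi_d,b$. Under \eqref{eq:subg}, $(X,Y)$ lies in the range of $A$ almost surely. Hence $X_j=\ip{\phi_j}{Z}$ and $Y=\ip bZ$, where $Z\in\R^r$ satisfies $\E e^{\ip\theta Z}\le e^{|\theta|^2/2}$ for all $\theta$. Gaussian scenarios are those in which $Z$ has the standard Gaussian law $\gamma$. The directions that are invisible under pattern $m$ form the subspace
\[
E_m=\{v\in\R^r:\ \ip{\phi_j}{v}=0\text{ whenever }m_j=0\}.
\]
Note that $E_m+E_{m'}\subseteq E_{m\vee m'}$, where $\vee$ is the coordinatewise maximum. Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, $I$ is mutual information, and $H=1+\log N$. The letter $G$, with or without decorations, denotes a vector with law $\gamma$.

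\begin{lemma}\label{lem:witness}
If $P$ satisfies \eqref{eq:subg}, there are vectors $v_m\in E_m$ such that $s_m:=\ip b{v_m}\ge0$, $\E s_M^2=L(P)$, and $\E\cosh\ip\theta{v_M}\le e^{|\theta|^2/2}$ for all $\theta$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the residual of the least-squares fit of $Y$ on the observed features, computed separately on each pattern of positive probability. Put $s_m=\E[\varepsilon^2\mid M=m]^{1/2}$ and $v_m=\E[\varepsilon Z\mid M=m]/s_m$, with $v_m=0$ if $s_m=0$. The normal equations give $v_m\in E_m$ and $\E[\varepsilon Y\mid M=m]=s_m^2$, so $\ip b{v_m}=s_m$. By Cauchy--Schwarz, $\ip\theta{v_M}^2\le\E[\ip\theta Z^2\mid M]$. The function $x\mapsto\cosh\sqrt x$ is convex and increasing, so $\E\cosh\ip\theta{v_M}\le\E\cosh\ip\theta Z\le e^{|\theta|^2/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The set $\mathcal S(\Sigma,\Pi)$ is convex, tight and weakly closed. The risk of an adaptive linear predictor is convex and continuous in its coefficients. It is affine in $P$, and weakly continuous on this set by uniform integrability. The minimax theorem of \citet{sion} gives $\LIN(\Pi)=\max_PL(P)$. The worst-case risk is the square of a seminorm of the vector $(b-\sum_jw_j(m)(1-m_j)\phi_j)_m$. This vector ranges over a finite-dimensional affine space, so the infimum is attained.

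Given $P$, keep the law of $M$ and set $Z=\pm v_M$ with an independent fair sign. By Lemma~\ref{lem:witness}, this scenario is in $\mathcal S(\Sigma,\Pi)$. Its observed features vanish and $Y=\pm s_M$, so its Bayes risk is $L(P)$. Since $B\le L$, the second equality follows.
\end{proof}

Call a finitely supported law $\rho$ on $\R^r$ \emph{$\sigma$-regular} if, for independent $V\sim\rho$ and $G$, and $S=V+\sigma G$,
\begin{equation}\label{eq:regular}
\Var g(S)\le2\sigma^2\,\E|\nabla g(S)|^2\qquad\text{and}\qquad \E|V-\E V|^2\le2\sigma^2H.
\end{equation}
Here and below, $g$ ranges over bounded smooth functions with bounded gradient.

\begin{lemma}\label{lem:decomp}
Let $V$ take at most $N$ values, and let $\sigma>0$. There is a label $\omega$, jointly distributed with $V$ and taking at most $N$ values, such that every conditional law of $V$ given $\omega$ is $\sigma$-regular and $I(\omega;V)\le\E|V|^2/\sigma^2$.
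\end{lemma}

\begin{proof}
Let $\nu$ be the law of $V$. For a law $\rho$ on its support, let $\psi(\rho)$ be half the Shannon entropy of $\rho$, minus the differential entropy of $\rho*\mathcal N(0,\sigma^2I_r)$. If a label $\omega$ splits $\rho$ into components $\rho_\omega$, then
\[
\E\psi(\rho_\omega)-\psi(\rho)=I(\omega;S)-\tfrac12I(\omega;V),
\]
where $S=V+\sigma G$ and $G$ is independent of $(V,\omega)$.

Choose a finite splitting of $\nu$ that maximizes $\E\psi(\rho_\omega)$. One exists with at most $N$ components. Indeed, the graph of the continuous function $\psi$ is compact in an affine space of dimension at most $N$. The highest point of its convex hull above $\nu$ lies in a supporting hyperplane, where Carath\'eodory's theorem applies. Comparison with the trivial splitting, data processing, and the capacity bound for the Gaussian channel give
\[
I(\omega;V)\le2I(\omega;S)\le2I(V;S)\le\E|V|^2/\sigma^2.
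\]

Now work within one component of positive weight. By maximality, every further finite label $\omega'$ satisfies
\begin{equation}\label{eq:sdpi}
I(\omega';S)\le\tfrac12I(\omega';V).
\end{equation}
For a centered function $u(V)$, let $\omega'=\pm1$ with conditional probabilities $(1\pm\epsilon u(V))/2$. Then $I(\omega';V)=\frac{\epsilon^2}2\E u^2+O(\epsilon^4)$ and $I(\omega';S)=\frac{\epsilon^2}2\E\,\E[u\mid S]^2+O(\epsilon^4)$. Letting $\epsilon\to0$ yields
\begin{equation}\label{eq:maxcorr}
\Var\E[u(V)\mid S]\le\tfrac12\Var u(V).
\end{equation}
The adjoint operator on centered functions has the same norm, so $\Var\E[g(S)\mid V]\le\frac12\Var g(S)$. By the law of total variance and the Gaussian Poincar\'e inequality,
\[
\Var g(S)\le2\,\E\Var(g(S)\mid V)\le2\sigma^2\E|\nabla g(S)|^2.
\]

For the second condition, let $\mathrm{mmse}(z)=\E|V-\E[V\mid\sqrt zV+G]|^2$, which is nonincreasing in $z$. \citet{gsv} show that $I(V;S)=\frac12\int_0^{1/\sigma^2}\mathrm{mmse}(z)\,dz$. Applying \eqref{eq:maxcorr} to each coordinate, and then \eqref{eq:sdpi} with $\omega'=V$, we obtain
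\[
\E|V-\E V|^2\le2\,\mathrm{mmse}(1/\sigma^2)\le4\sigma^2I(V;S)\le2\sigma^2\log N.\qedhere
\]
\end{proof}

The next lemma moves $D$ numbers so that their sum changes while their power sums of orders $2,\dots,D$ stay fixed.

\begin{lemma}\label{lem:path}
Let $D=2\ell$. There is a smooth path $a:[0,1]\to\R^D$ along which $|a_i|\le9D^2$, $|\dot a_i|\le3$, $\sum_i\dot a_i=1$, and $\sum_i\dot a_ia_i^{\,j}=0$ for $1\le j\le D-1$.
\end{lemma}

\begin{proof}
Index the coordinates by $i\in\{\pm1,\dots,\pm\ell\}$. Start from $a_i(0)=15Di$, and solve
\[
\dot a_i=\prod_{i'\ne i}\frac{a_{i'}}{a_{i'}-a_i}.
\]
These are the Lagrange interpolation weights at $0$. Thus $\sum_i\dot a_iF(a_i)=F(0)$ for every polynomial $F$ of degree less than $D$, which gives the identities. Initially, $|\dot a_i|=(\ell!)^2/((\ell-i)!\,(\ell+i)!)\le1$. While every coordinate stays within $3$ of its starting point, each factor in the product grows in absolute value by a ratio of at most $(15D+3)/(15D-6)$. Hence $|\dot a_i|\le(1+\frac3{5D-2})^{D-1}\le e^{3/5}<3$. The solution therefore stays in this region up to time $1$, and $|a_i|\le15D^2/2+3\le9D^2$.
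\end{proof}

Let $c_1,\dots,c_{2D}$ be the numbers $a_i(1)$ followed by the numbers $-a_i(0)$. They satisfy $\sum_ic_i=1$ and $|c_i|\le9D^2$.

\begin{lemma}\label{lem:shift}
Let $\rho$ be $\sigma$-regular with mean $\mu$, and let $t\in\R$. There is a coupling of $G,G'$ and $V_1,\dots,V_{2D}$, each $V_i$ having law $\rho$, such that
\[
G'+t\mu=G+t\sum_{i=1}^{2D}c_iV_i
\]
except with probability at most $\delta:=\sqrt H\,(20\sigma|t|D^3)^D$.
\end{lemma}

\begin{proof}
We may assume $20\sigma|t|D^3\le1$, since otherwise $\delta\ge1$. It suffices to prove that, for independent $G$ and $V_1,\dots,V_D\sim\rho$, the laws of
\[
G+t\sum_ia_i(1)V_i\qquad\text{and}\qquad G+t\sum_ia_i(0)V_i+t\mu
\]
are within $\delta$ in total variation. We can then couple these two sums maximally and draw the terms of each from their conditional law. Since $\sum_ia_i(1)=\sum_ia_i(0)+1$, a common translation reduces the claim to the case $\mu=0$.

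\emph{Interpolation.} Let $S_i=V_i+\sigma G_i$ with independent $G_i$, and let $T=T(s)=t\sum_ia_i(s)S_i$. The sum $\sum_ia_i^2\le81D^5$ is constant along the path, so $\kappa^2:=1-t^2\sigma^2\sum_ia_i^2\ge1/2$ is constant too. The vector $G+t\sum_ia_iV_i$ has the same law as $T+\kappa G$.

Fix a measurable $F:\R^r\to[0,1]$, and set $\bar F(y)=\E F(y+\kappa G)$. We must show that $|\frac d{ds}\E\bar F(T)|\le\delta$. The tensor $\kappa^j\nabla^j\bar F(y)$ is the $j$th Hermite coefficient of $F(y+\kappa\,\cdot)$, so Bessel's inequality gives
\begin{equation}\label{eq:hermite}
|\nabla^j\bar F(y)|^2\le2^j j!\qquad\text{for all $y$ and $j$}.
\end{equation}
By Gaussian integration by parts, $\E\ip{G_i}{\nabla\bar F(T)}=t\sigma a_i\,\E\Delta\bar F(T)$. These terms cancel in the derivative because $\sum_i\dot a_ia_i=0$. With $u_0(S)=\E[V\mid S]$, we are left with
\begin{equation}\label{eq:deriv}
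\frac d{ds}\E\bar F(T)=t\sum_i\dot a_i\,\E\ip{u_0(S_i)}{\nabla\bar F(T)}.
\end{equation}

\emph{Iterated Stein kernels.} Write $\|\cdot\|$ for the $L^2$ norm under the law of $S$. For a centered scalar $u\in L^2$, \eqref{eq:regular} gives $|\E[u\,g]|\le\sqrt2\sigma\|u\|\,\|\nabla g\|$. By the Riesz representation theorem, there is a vector field $w$ with $\|w\|\le\sqrt2\sigma\|u\|$ and $\E[u\,g]=\E\ip w{\nabla g}$ for all $g$. Apply this to each entry of $u_{j-1}$, starting from $u_0$, to obtain a tensor field $w_j$ of order $j+1$. Put $K_j=\E w_j$ and $u_j=w_j-K_j$. Since $\|u_j\|\le\|w_j\|$ and $\|u_0\|^2\le2\sigma^2H$,
\begin{equation}\label{eq:kernel}
\|w_D\|\le(\sqrt2\sigma)^{D+1}\sqrt H.
\end{equation}
Using these identities $D$ times in the variable $S_i$, conditionally on the others, gives
\[
\E\ip{u_0(S_i)}{\nabla\bar F(T)}=\sum_{j=1}^{D-1}(ta_i)^j\ip{K_j}{\E\nabla^{j+1}\bar F(T)}+(ta_i)^D\,\E\ip{w_D(S_i)}{\nabla^{D+1}\bar F(T)}.
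\]

\emph{Cancellation.} The inner products in the sum do not depend on $i$. By Lemma~\ref{lem:path}, they contribute nothing to \eqref{eq:deriv}. Bounding the remainder with \eqref{eq:hermite} and \eqref{eq:kernel}, we get
\[
\Bigl|\frac d{ds}\E\bar F(T)\Bigr|\le3D|t|\,(9D^2|t|)^D(2\sigma)^{D+1}\sqrt{H\,(D+1)!}
=6D\sigma|t|\,(18D^2\sigma|t|)^D\sqrt{H\,(D+1)!}.
\]
This is at most $\delta$, because $6D\sigma|t|\le1$ and $\sqrt{(D+1)!}\le D^D$.
\end{proof}

From now on, let $q=q_\ell=(2D)^\ell$ and $\tau=(20\ell)^{-3\ell}H^{-1/\ell}$.

\begin{lemma}\label{lem:tree}
Let $\nu$ have at most $N$ atoms, and suppose that $V\sim\nu$ satisfies
\begin{equation}\label{eq:slack}
\log\E e^{\ip\theta V}\le|\theta|^2/2+h\qquad\text{for all }\theta.
\end{equation}
There are $q$ numbers $c_u$ with sum $1$, and a coupling of $G$, $G'$, a vector $W$ and $q$ vectors $V_u$, with the following properties. Each $V_u$ has law $\nu$, the vector $W$ is independent of $G'$, $\E|W|^2\le4h+1$, and with probability at least $15/16$,
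\begin{equation}\label{eq:two}
G'+\tau W=G+\tau\sum_uc_uV_u.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Shortening the means.} Let $\sigma^2=4H^{1/\ell}$ and $\nu_0=\nu$. Given $\nu_{i-1}$, split it by Lemma~\ref{lem:decomp}, and let $\nu_i$ be the law of the mean of the random component. Each $\nu_i$ has at most $N$ atoms and satisfies \eqref{eq:slack}, by Jensen's inequality.

If a law $\rho$ has mean $\mu$, the Donsker--Varadhan inequality and \eqref{eq:slack} with $\theta=\mu$ give $|\mu|^2\le2\,\mathrm{KL}(\rho\|\nu_i)+2h$. Hence, for $V\sim\nu_i$ and any label $\omega$,
\[
\E\bigl|\E[V\mid\omega]\bigr|^2\le2I(\omega;V)+2h.
\]
Let $e_i=\int|v|^2d\nu_i$. The label $\omega=V$ gives $e_0\le2H+2h$, and Lemma~\ref{lem:decomp} gives $e_i\le(2/\sigma^2)e_{i-1}+2h$. Since $2/\sigma^2\le1/2$, induction yields $e_i\le4h+2H(2/\sigma^2)^i$. In particular, $e_\ell\le4h+1$.

\emph{Composing the shifts.} Consider the complete tree of depth $\ell$ with $2D$ children per internal node. It has $q$ leaves and $J\le q$ internal nodes. Give the root the coefficient $1$, and give child $i$ of node $u$ the coefficient $c_{ui}=c_uc_i$. The leaf coefficients sum to $1$.

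Attach $W\sim\nu_\ell$ to the root, and visit the internal nodes in breadth-first order. Suppose that node $u$, at depth $j$, carries $V_u\sim\nu_{\ell-j}$. Draw a component of $\nu_{\ell-j-1}$ conditionally on its mean being $V_u$. Apply Lemma~\ref{lem:shift} to this component, with fresh randomness and $t=\sqrt J\tau c_u$. This produces $G_u,G_u'$ and vectors $V_{ui}$ for the children, each with marginal law $\nu_{\ell-j-1}$. Unless the coupling fails,
\begin{equation}\label{eq:node}
G_u'+\sqrt J\tau\,c_uV_u=G_u+\sqrt J\tau\sum_ic_{ui}V_{ui}.
\end{equation}
Conditionally on everything drawn before, $G_u$ has law $\gamma$, and so does $G'_u$. Therefore $G=J^{-1/2}\sum_uG_u$ and $G'=J^{-1/2}\sum_uG_u'$ both have law $\gamma$, and $G'$ is independent of $W$. Summing \eqref{eq:node} over internal nodes cancels every $V_u$ except at the root and the leaves. This gives \eqref{eq:two}.

\emph{Failure probability.} At an internal node, $|c_u|\le(36\ell^2)^{\ell-1}$. Hence
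\[
20\sigma|t|D^3\le320\,\ell^3(4\ell)^{\ell/2}(36\ell^2)^{\ell-1}H^{1/(2\ell)}\tau
\le9\ell\,(0.009)^\ell H^{-1/(2\ell)}\le\frac{H^{-1/(2\ell)}}{8\ell}.
\]
By a union bound, some coupling fails with probability at most $(4\ell)^\ell\sqrt H\,(8\ell)^{-2\ell}H^{-1}\le1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We may assume $L:=L(P)>0$. Take $v_m$ and $s_m$ from Lemma~\ref{lem:witness}. The risk may be carried by very rare patterns, so we first group patterns by their contribution.

\emph{Strata.} For $i\ge0$, let
\[
\lambda_i=2^{i-1}\sqrt L,\qquad\mathcal M_i=\{m:\lambda_i\le s_m<2\lambda_i\},\qquad\alpha_i=P(M\in\mathcal M_i),
\]
and discard the indices with $\alpha_i=0$. Markov's inequality gives $\alpha_i\le\min(1,4^{1-i})$. Patterns outside all strata contribute at most $L/4$ to $\E s_M^2$. Thus
\begin{equation}\label{eq:strata}
\sum_i\sqrt{\alpha_i}\le3\qquad\text{and}\qquad\sum_i\alpha_i\lambda_i^2\ge\frac{3L}{16}.
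\end{equation}

\emph{Two records per stratum.} Conditionally on $M\in\mathcal M_i$, let $V=(\lambda_i/s_M)v_M$. Then $V\in E_M$ and $\ip bV=\lambda_i$. Since $e^{\ip\theta V}\le2\cosh\ip\theta{v_M}$, the conditional law of $V$ satisfies \eqref{eq:slack} with $h=\log(2/\alpha_i)\ge1/2$.

Apply Lemma~\ref{lem:tree} to this law, and set $Z'=G'+\tau W$. For each leaf $u$, draw a pattern $M^u$ from the law of $M$ given $M\in\mathcal M_i$ and $V=V_u$. Let $\bar M=\bigvee_uM^u$, and write $\mathbb P_i$ for the resulting probability. Whenever \eqref{eq:two} holds,
\begin{equation}\label{eq:pair}
Z'-G\in E_{\bar M}\qquad\text{and}\qquad\ip b{Z'-G}=\tau\lambda_i.
\end{equation}

Let $\varphi$ be the density of $Z'$ with respect to $\gamma$. By convexity of relative entropy, $\E\log\varphi(Z')\le\tau^2\E|W|^2/2\le3\tau^2h$. Since $x\log(1/x)\le1/e$, the positive part of $\log\varphi(Z')$ has mean at most $3\tau^2h+1/e$. Markov's inequality gives
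\[
\mathbb P_i\bigl(\log\varphi(Z')>2+h/2\bigr)\le6\tau^2+\frac1{2e}\le\frac14.
\]
Note that $e^{2+h/2}\le11/\sqrt{\alpha_i}$. Let $\mathcal E_i$ be the event that \eqref{eq:two} holds and $\varphi(Z')\le11/\sqrt{\alpha_i}$. Then $\mathbb P_i(\mathcal E_i)\ge1/2$.

\emph{The mechanism.} Define a measure on pairs $(z,m)$ by
\[
Q_0=\frac\eta{34}\sum_i\alpha_i\Bigl[\mathbb P_i\bigl((G,\bar M)\in\cdot\,,\ \mathcal E_i\bigr)+\mathbb P_i\bigl((Z',\bar M)\in\cdot\,,\ \mathcal E_i\bigr)\Bigr].
\]
By \eqref{eq:strata}, its first marginal is at most $\frac\eta{34}(1+11\sum_i\sqrt{\alpha_i})\,\gamma\le\gamma$. Assign the remaining mass of $\gamma$ to the pattern $0$. This defines a Gaussian scenario $Q$ that satisfies (i). It satisfies (ii) because
\[
Q(M_j=1)\le\frac{2\eta}{34}\sum_i\alpha_i\,q\,P(M_j=1\mid M\in\mathcal M_i)\le\eta\,q\,P(M_j=1).
\]

Finally, by \eqref{eq:pair}, any predictor gives the same output on $(G,\bar M)$ and $(Z',\bar M)$ when $\mathcal E_i$ occurs. The two targets differ by $\tau\lambda_i$, so the two squared errors sum to at least $\tau^2\lambda_i^2/2$. Using \eqref{eq:strata},
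\[
B(Q)\ge\frac\eta{34}\sum_i\alpha_i\cdot\frac12\cdot\frac{\tau^2\lambda_i^2}2\ge\frac{3\eta\tau^2L}{2176}\ge\frac{\eta L}{C_\ell H^{2/\ell}}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

We use two facts. First, $\overline R$ is convex. Averaging a predictor over permutations of the features that preserve $\Sigma$ therefore cannot increase it. Second, if $\Sigma$ gives $Y$ unit variance, then \eqref{eq:subg} implies $\E[Y^2\mathbf 1_{\mathcal E}]=O(p\log(1/p))$ for any event $\mathcal E$ of probability at most $2p\le1/2$. Below, the $\xi_j$ are independent standard Gaussians, independent of $Y$.

\paragraph{Part (a).} Let $s=p\sqrt{\log d}$, $Y\sim\mathcal N(0,s^2)$, and $X_j=Y+\xi_j$. Hide the $k=\lfloor pd\rfloor$ features with the largest $\xi_j$, which respects the rates. After symmetrization, an adaptive linear predictor equals $a(Y+\bar\xi)$ under this mechanism, where $a$ is a constant and $\bar\xi$ is the average of the remaining $\xi_j$. Splitting the features into $k$ groups and taking the maximum in each shows that the hidden $\xi_j$ have expected sum $\Omega(k\sqrt{\log d})$. Hence $|\E\bar\xi|=\Omega(s)$, and the risk is $(1-a)^2s^2+a^2\E\bar\xi^2=\Omega(s^2)$.

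Now let $T=\sqrt{\pi/2}\,d^{-1}\sum_j(1-M_j)\operatorname{sign}(X_j)$, and let $T_0$ be its value with no missing entries. Write $[\cdot]$ for clipping to $[-\lambda,\lambda]$, where $\lambda=s\sqrt{\log\log d}$. Under any mechanism with rates at most $p$,
\[
\E([T]-[T_0])^2\le2\lambda\,\E|T-T_0|\le3\lambda p.
\]
Since $\E[T_0\mid Y]=Y+O(|Y|^3)$, we have $\E([T_0]-[Y])^2=O(1/d+s^6)$. Also, $\E([Y]-Y)^2\le s^2e^{-\lambda^2/(2s^2)}=s^2/\sqrt{\log d}$. Together, these bounds give $\overline R([T])=O(s^2\sqrt{\log\log d/\log d})$.

\paragraph{Part (b).} Let $X_1,\dots,X_{d-1}$ be independent standard Gaussians, and let $X_d=Y=(d-1)^{-1/2}\sum_{j<d}X_j$. The predictor $(1-m_d)x_d$ has risk $\E[Y^2M_d]=O(\log d/d)$.

Conditional-mean imputation followed by a linear model $\beta$ outputs the Gaussian conditional mean of $\beta^\top X$. After symmetrization, we may assume $\beta^\top X=aY$. With no missing entries, the risk is $(1-a)^2$. Alternatively, with probability $p$ and independently of the data, hide $X_d$ and all positive $X_j$. On this event, the prediction is $a(d-1)^{-1/2}\sum_{j<d}\min(X_j,0)$, with mean $-a\sqrt{(d-1)/(2\pi)}$. The risk is then at least $a^2(d-1)/(2\pi d)$. One of these two risks exceeds a universal positive constant.

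\paragraph{Part (c).} We use a real-valued version of the secret sharing scheme of \citet{shamir}. Let $r=\lfloor d/2\rfloor$, $Y\sim\mathcal N(0,1)$, and $X_j=Y+K\sum_{i=1}^rj^i\xi_i$, with $K$ large. Any $r+1$ features determine $Y$ linearly, by polynomial interpolation. By Markov's inequality, fewer than $r+1$ are observed with probability at most $2p$. Interpolating when possible, and predicting $0$ otherwise, gives $\LIN(\Pi)=O(p\log(1/p))$.

Now hide the features independently with probability $p$, independently of the data. A predictor of order less than $r$ can be written as
\[
f(x,m)=\sum_{|\mathcal J|\le r}f_{\mathcal J}(x)\prod_{j\in\mathcal J}(1-m_j),
\]
where $f_{\mathcal J}$ is linear in $(x_j)_{j\in\mathcal J}$. Let $C$ denote constants that depend only on $d$ and $p$. Every pattern has positive probability, so M\"obius inversion gives $\|f_{\mathcal J}\|_{L^2}\le C\|f\|_{L^2}$. The matrix $(j^i)_{1\le i\le r,\,j\in\mathcal J}$ has full column rank, so $|\E[Yf_{\mathcal J}]|\le C\|f_{\mathcal J}\|_{L^2}/K$. Hence $|\E[Yf]|\le C\|f\|_{L^2}/K$, and the risk is at least $1-C^2/K^2$. This exceeds $0.99$ for large $K$. \qed

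\begin{thebibliography}{99}
\small
\bibitem[Anantharam et al.(2013)]{agkn} Anantharam, V., Gohari, A., Kamath, S., Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
\bibitem[Ayme et al.(2022)]{ayme} Ayme, A., Boyer, C., Dieuleveut, A., Scornet, E. (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
\bibitem[Ben-Tal et al.(2004)]{bental} Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. \emph{Mathematical Programming} 99.
\bibitem[Bertsimas et al.(2024)]{bdp} Bertsimas, D., Delarue, A., Pauphilet, J. (2024). Adaptive optimization for prediction with missing data. arXiv:2402.01543.
\bibitem[Bertsimas and Goyal(2012)]{bg} Bertsimas, D., Goyal, V. (2012). On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Mathematical Programming} 134.
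\bibitem[Caramanis et al.(2026)]{ckk} Caramanis, C., Kalavasis, A., Kouridakis, A. (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.
\bibitem[Courtade et al.(2019)]{cfp} Courtade, T., Fathi, M., Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Annales de l'IHP, Probabilit\'es et Statistiques} 55.
\bibitem[Diakonikolas et al.(2025)]{ddklp} Diakonikolas, I., Diakonikolas, J., Kane, D., Lee, J., Pittas, T. (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
\bibitem[Donoho(1994)]{donoho} Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.
\bibitem[Eldan(2020)]{eldan} Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields} 176.
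\bibitem[Fathi(2021)]{fathi} Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. \emph{Studia Mathematica} 256.
\bibitem[Globerson and Roweis(2006)]{gr} Globerson, A., Roweis, S. (2006). Nightmare at test time: robust learning by feature deletion. \emph{ICML}.
\bibitem[Guo et al.(2005)]{gsv} Guo, D., Shamai, S., Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory} 51.
\bibitem[Hua et al.(2026)]{hst} Hua, D., Song, A., Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.
\bibitem[Le Morvan et al.(2020)]{lemorvan} Le Morvan, M., Prost, N., Josse, J., Scornet, E., Varoquaux, G. (2020). Linear predictor on linearly-generated data with missing values: non consistency and solutions. \emph{AISTATS}.
\bibitem[Lepski et al.(1999)]{lns} Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
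\bibitem[Liu et al.(2021)]{liu} Liu, Z., Park, J., Rekatsinas, T., Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. \emph{ICML}.
\bibitem[Saar-Tsechansky and Provost(2007)]{stp} Saar-Tsechansky, M., Provost, F. (2007). Handling missing values when applying classification models. \emph{Journal of Machine Learning Research} 8.
\bibitem[Shamir(1979)]{shamir} Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM} 22.
\bibitem[Sion(1958)]{sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\bibitem[Song(2026)]{song} Song, A. (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.
\bibitem[Stratigakos and Andrianesis(2025)]{sa} Stratigakos, A., Andrianesis, P. (2025). Learning data-driven uncertainty set partitions for robust and adaptive energy forecasting with missing data. arXiv:2503.20410.
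\bibitem[Talagrand(1995)]{talagrand} Talagrand, M. (1995). Are all sets of positive measure essentially convex? In \emph{Geometric Aspects of Functional Analysis}. Birkh\"auser.
\bibitem[Verchand et al.(2026)]{vphk} Verchand, K., Pensia, A., Haque, S., Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zhou et al.(2022)]{zbl} Zhou, H., Balakrishnan, S., Lipton, Z. (2022). Domain adaptation under missingness shift. arXiv:2211.02093.
\end{thebibliography}

\end{document}
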